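# Each Missing Pixel Can Double the Error Bound Exponent in the Inexact Accelerated Proximal Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inexact accelerated proximal gradient method for $f(x)+\omega(Ax)$ has near optimal total complexity when the dual of its proximal subproblem satisfies an error bound. For a sum of Euclidean norms, such as isotropic total variation, this bound holds at almost every input of the subproblem. The inputs, however, are chosen by the outer loop. We ask whether noise in the data keeps the outer loop away from the exceptional ones.

For $f=\frac12\|H\cdot-\,b\|^2$ the answer depends on $\nu=\dim\ker H$. For almost every $b$, the dual subproblem at the solution has growth exponent at most $2^{\nu+1}$. Inpainting of $\nu$ pixels attains this exponent on an open set of data. An inner loop with tolerance $\epsilon$ takes $\mathcal O(\log(1/\epsilon))$ steps for almost all data if $\nu=0$, whereas in the inpainting problem it takes at least a constant times $\epsilon^{-(1-2^{-\nu})}$ steps from an open set of cold starts. We also find all growth exponents of total variation on an $(M+1)\times(N+1)$ grid. They are the numbers $2^{d+1}$ with $0\le d\le MN-\lfloor\min(M,N)/2\rfloor$.

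**2020 Mathematics Subject Classification:** Primary 90C25, 90C31; Secondary 65K05, 94A08. **Keywords:** inexact proximal gradient, error bound, singularity degree, total variation, inpainting.

## 1 Introduction

**Notations.** Norms are Euclidean. The projection onto a convex set $K$ is $\Pi_K$, its normal cone is $N_K$, and the distance to it is $\operatorname{dist}(\cdot|K)$. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Unless stated otherwise, $C$ may depend on the problem, the parameters and the starting points. It never depends on an iteration counter or on the variable point of an estimate.

### 1.1 The proximal problem for a sum of norms

**Assumption 1.1 (sum of norms)** Throughout the paper:

(i) $A\in\mathbb R^{m\times n}$, and vectors of $\mathbb R^m$ are split into blocks, $v=(v_c)_c$.

(ii) $\omega(u)=\sum_c\|u_c\|$ and $g=\omega\circ A$. Thus $\omega^\star$ is the indicator of $K=\{v:\|v_c\|\le1\ \forall c\}$.

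**Example 1.2 (isotropic total variation)** Let $M,N\ge1$. The pixels are $(i,j)$ with $0\le i\le M$ and $0\le j\le N$. Set
$$(Ax)_{ij}=(x_{i+1,j}-x_{ij},\ x_{i,j+1}-x_{ij}),$$
omitting differences that leave the grid. We call the $MN$ two-dimensional blocks *discs*. The other blocks are scalar. Writing $v_{ij}=(v^1_{ij},v^2_{ij})$ and reading absent entries as zero,
$$(A^\top v)_{ij}=v^1_{i-1,j}-v^1_{ij}+v^2_{i,j-1}-v^2_{ij}.\tag{1.1}$$

Fix $\lambda>0$. The dual problem for $\bar z=\operatorname{prox}_{\lambda g}(y)$ is to minimize
$$\Psi_y(v)=\tfrac\lambda2\|A^\top v\|^2-\langle y,A^\top v\rangle$$
over $K$. Its solution set is $S_y=\{v\in K:y-\lambda A^\top v=\bar z\}$. For $v\in K$ and $z=y-\lambda A^\top v$, put
$$e_y(v)=\Psi_y(v)-\min_K\Psi_y,\qquad \delta_y(v)=\operatorname{dist}(v|S_y),\qquad \mathbf G_y(v)=\omega(Az)-\langle Az,v\rangle .$$
We drop the subscript when $y$ is fixed. The quantity $\mathbf G$ is the duality gap, and $\mathbf G(v)\le\epsilon$ certifies that $A^\top v$ is an $\epsilon$-subgradient of $g$ at $z$.

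Every $\bar v\in S$ satisfies $\langle A\bar z,\bar v\rangle=\omega(A\bar z)$. Expanding $\Psi$ at $\bar v$ gives
$$e(v)=\omega(A\bar z)-\langle A\bar z,v\rangle+\tfrac\lambda2\|A^\top(v-\bar v)\|^2.\tag{1.2}$$
In particular $\|z-\bar z\|^2\le2\lambda e(v)$. Together with weak duality this yields, with $C$ independent of $y$,
$$e(v)\le\mathbf G(v)\le e(v)+C\sqrt{e(v)}.\tag{1.3}$$

### 1.2 The inner and the outer loop

**Definition 1.3 (inner loop)** *Fix $\tau>0$ with $\tau\ge\lambda\|A\|^2$. The inner loop at $y$, started from $v_0\in K$, is*
$$z_j=y-\lambda A^\top v_j,\qquad v_{j+1}=\Pi_K(v_j+\tau^{-1}Az_j).$$

**Lemma 1.4 (standard estimates)** *For all $w\in K$,*
$$\|v_{j+1}-w\|^2+\tfrac2\tau e(v_{j+1})\le\|v_j-w\|^2+\tfrac2\tau e(w).\tag{1.4}$$
*Consequently $e(v_j)$ is nonincreasing and*
$$\delta(v_{j+1})^2+\tfrac2\tau e(v_{j+1})\le\delta(v_j)^2.\tag{1.5}$$
*For $j\ge1$, uniformly in $y$ and $v_0$,*
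$$\mathbf G(v_j)\lesssim\operatorname{dist}(Az_j|N_K(v_j))\lesssim 1/j.\tag{1.6}$$

*Proof.* Inequality (1.4) is the exact proximal gradient inequality [13, Corollary 2.23]. The two consequences follow by taking $w=v_j$ and $w=\Pi_Sv_j$. Summing them gives $\sum_{i\ge j}\|v_{i+1}-v_i\|^2\lesssim e(v_j)\lesssim1/j$. The iteration map is nonexpansive, so the step lengths are nonincreasing. Hence $\|v_j-v_{j-1}\|\lesssim1/j$. Now (1.6) follows from
$$Az_j+(\tau I-\lambda AA^\top)(v_{j-1}-v_j)\in N_K(v_j)$$
and $\mathbf G(v_j)=\max_{w\in K}\langle Az_j,w-v_j\rangle$. ■

**Remark 1.5** The error bound of [1, Assumptions 3.1 and 3.4] asks for $\|v_1-v_0\|\gtrsim\delta(v_0)$, uniformly in $v_0$. By (1.4) and (1.5), on $K$ it is equivalent to the quadratic growth $e\gtrsim\delta^2$.

The outer loop is that of [1, Definition 2.1], with constant step size and the largest tolerance allowed there.

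**Definition 1.6 (outer loop)** *Let $f(x)=\frac12\|Hx-b\|^2$ and $F=f+g$. Fix $B>\|H\|^2$, $\rho\ge0$, $\mathcal E_0>0$ and $p>1$, and set $\lambda=(B+\rho)^{-1}$. Let $\alpha_0=1$, let $\alpha_k\in(0,1)$ solve $\alpha_k^2=(1-\alpha_k)\alpha_{k-1}^2$, and put*
$$\epsilon_k=\mathcal E_0\alpha_k^2k^{-p}\asymp k^{-2-p}.$$
*Given $x_{-1}=x_0$, for $k\ge1$ form*
$$\tilde x_k=x_{k-1}+\alpha_k(\alpha_{k-1}^{-1}-1)(x_{k-1}-x_{k-2}),\qquad y_k=\tilde x_k-\lambda\nabla f(\tilde x_k).$$
*Run the inner loop at $y_k$ up to the first index $j=j_k$ with*
$$\mathbf G_{y_k}(v_j)\le\epsilon_k+\tfrac\rho2\|z_j-\tilde x_k\|^2,$$
*and set $x_k=z_{j_k}$. For a minimizer $x^*$ of $F$, the limiting input is $y^*=x^*-\lambda\nabla f(x^*)$.*

### 1.3 Literature review

The inner loop for total variation is Chambolle's projected gradient method [5]. Beck and Teboulle [2] nested a dual solver inside an accelerated method, and Villa et al. [15] analysed the duality gap test. The draft [1] proposes to make the inner loop linearly convergent through an error bound. Li and Wang [13] carry this out for conic polyhedral $\omega$ and obtain total complexity $\mathcal O(\varepsilon^{-1/2}\log(1/\varepsilon))$.

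Beyond polyhedral problems, Zhou and So [18] derive error bounds from conditions of strict complementarity type. Such conditions are generic by Drusvyatskiy and Lewis [6]. The case $\nu=0$ of Theorem 3.2 is essentially a combination of these two ideas. Ho, Lin and Jordan [10] study error bounds for duals of sum-of-norms problems, and [9] gives a local linear rate for ADMM in isotropic total variation compressed sensing.

Without regularity, Wang and Pang [16] and Sturm [14] bound Hölder exponents by a singularity degree, which counts steps of facial reduction [4]. Sharp exponents over all convex polynomial systems are in [8], and sharp singularity degrees for certain semidefinite relaxations are in [12]. Upper rates from such bounds are standard [3, 7]. Section 2.1 adapts facial reduction to our setting, and we claim no novelty for that technique.

These general bounds do not say which degrees total variation realizes, or which survive a perturbation of the data. We know of no earlier answer to either question.

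### 1.4 Our contributions

A generic $b$ need not produce a generic $y^*$. We measure the degeneracy of an input by an integer $d$, its *depth*, for which the growth exponent is exactly $2^{d+1}$.

(i) For every sum of norms, every $H$ and almost every $b$, the depth of $y^*$ is at most $\dim\ker H$ (Theorem 3.2). Inpainting attains this bound on an open set of data (Theorem 3.3).

(ii) The largest depth of total variation is exactly $MN-\lfloor\min(M,N)/2\rfloor$, and all smaller depths occur (Theorem 4.1). On an $8\times8$ image, the largest growth exponent is $2^{47}$.

(iii) For injective $H$ and almost all data, $j_k\lesssim\log k$. With $\nu$ missing pixels, $j_k\gtrsim k^{(2+p)(1-2^{-\nu})}$ on an open set of data and cold starts. Two missing pixels suffice to lose the near optimal rate in terms of total work (Theorems 5.2 and 5.3).

## 2 The depth of a proximal problem

In this section $y$ is fixed. We define its depth and derive from it the growth of $e$ and the rate of the inner loop.

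### 2.1 Depth determines the growth exponent

Let $J$ be the set of blocks on which every $v\in S$ has norm one. By strict convexity of the ball, all solutions agree on $J$. By averaging, choose $\bar v\in S$ and $\mu\in(0,1]$ with $\|\bar v_c\|\le1-\mu$ for all $c\notin J$.

For $c\in J$ put $\sigma_c(h)=-\langle\bar v_c,h_c\rangle$. Then
$$\|\bar v_c+h_c\|\le1\iff\|h_c\|^2\le2\sigma_c(h).\tag{2.1}$$
For $c\notin J$ and $r\ge0$, convexity gives
$$\|\bar v_c+h_c\|\le1+r\implies\left\|\bar v_c+\tfrac{\mu}{\mu+r}h_c\right\|\le1.\tag{2.2}$$

**Definition 2.1 (depth)** *Let $J_0=\{c:(A\bar z)_c\ne0\}\subseteq J$. For $s\ge0$ define*
$$\begin{aligned}W_s&=\{h:\ A^\top h=0,\ \ h_c=0\ \forall c\in J_s,\ \ \sigma_c(h)\ge0\ \forall c\in J\},\\ J_{s+1}&=\{c\in J:\ \sigma_c=0\text{ on }W_s\}.\end{aligned}$$
*The depth $d=d(y)$ is the least $s$ with $W_{s+1}=W_s$. We write $q=2^{d+1}$.*

The sets $J_s$ increase and the cones $W_s$ decrease. Adding elements of $W_s$, we can fix
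$$h^{(s)}\in W_s\quad\text{with}\quad\sigma_c(h^{(s)})\ge1\quad\forall c\in J\setminus J_{s+1}.\tag{2.3}$$
Since $h^{(d)}\in W_{d+1}$, (2.1) shows that $\bar v+th^{(d)}\in S$ for small $t>0$. Hence $h^{(d)}$ vanishes on $J$, which forces $J_{d+1}=J$. It follows that
$$W_d=\{h:A^\top h=0,\ h_c=0\ \forall c\in J\},\qquad S=(\bar v+W_d)\cap K.\tag{2.4}$$

**Remark 2.2** In examples we run the recursion with the set $J'$ of unit blocks of a known solution $\bar v$ in place of $J$. Induction with (2.1) gives $S-\bar v\subseteq W_s$ for all $s$. So if some $J_s$ equals $J'$, then $J'=J$.

**Lemma 2.3 (distance to the cones)** *For $v\in K$ and $0\le s\le d$,*
$$\operatorname{dist}(v-\bar v|W_s)\lesssim e(v)^{1/2^{s+1}}.$$
*Moreover $e(v)\gtrsim\delta(v)^q$.*

*Proof.* Put $h=v-\bar v$. By (1.2),
$$e(v)=\sum_{c\in J_0}\|(A\bar z)_c\|\,\sigma_c(h)+\tfrac\lambda2\|A^\top h\|^2.$$
By (2.1), $h$ satisfies the inequalities that define $W_0$, and it violates the equations by $\mathcal O(\sqrt{e(v)})$. Hoffman's bound [11] says that the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. This proves the case $s=0$.

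For $c\in J_{s+1}$ we have $\|h_c\|^2\le2\sigma_c(h)\le2\operatorname{dist}(h|W_s)$. Since $e$ is bounded on $K$, Hoffman's bound gives the induction step.

Finally, let $h'$ be the projection of $h$ onto $W_d$, and let $r=\|h-h'\|$. By (2.2) and (2.4), $\bar v+\frac\mu{\mu+r}h'\in S$. Thus $\delta(v)\lesssim r\lesssim e(v)^{1/q}$. ■

**Lemma 2.4 (bending a direction into $K$)** *Let $d\ge1$ and let $t,r\ge0$ be small enough. Suppose that $h\in W_{d-1}$ satisfies $\|h_c\|\le t$ on $J$ and $\|\bar v_c+h_c\|\le1+r$ off $J$. Then there is $w\in K$ with*
$$\|w-\bar v-h\|\lesssim t^2+r,\qquad e(w)\lesssim t^q.$$

*Proof.* Let $\kappa=1+\sum_{s=0}^{d-2}\|h^{(s)}\|$. Put $t_{d-1}=t$ and $t_{s-1}=\kappa^2t_s^2$. For small $t$ we have $t_0\le\dots\le t_{d-1}$. Define
$$h'=h+\sum_{s=0}^{d-2}t_sh^{(s)}\in W_0,$$
so that $\|h'-h\|\lesssim t^2$.

For $c\in J\setminus J_0$, let $s\le d-1$ be the largest index with $c\notin J_s$. The summands from later cones vanish at $c$, so $\|h'_c\|\le\kappa t_s$. If $s\ge1$, then (2.3) gives $\sigma_c(h')\ge t_{s-1}\ge\|h'_c\|^2$, and hence $\|\bar v_c+h'_c\|\le1$. If $s=0$, then $\|\bar v_c+h'_c\|^2\le1+\kappa^2t_0^2$.

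By (2.2), multiplying $h'$ by a factor $1-\mathcal O(t^2+r)$ restores the constraints off $J$. By convexity it preserves the bounds on $J$. Let $w$ be the projection of the resulting point onto $K$. This projection moves the point by $\mathcal O(t_0^2)$ and leaves the blocks in $J_0$ equal to those of $\bar v$. Therefore
$$e(w)=\tfrac\lambda2\|A^\top(w-\bar v)\|^2\lesssim t_0^4\lesssim t^q.\qquad■$$

**Proposition 2.5 (exact growth exponent)** *The number $q$ is the least exponent in $[2,\infty)$ for which $e\gtrsim\delta^q$ on $K$. If $d\ge1$, then in addition:*

(i) *There are $w(t)\in K$ with $w(t)\to\bar v$, $\delta(w(t))\asymp t$ and $e(w(t))\asymp t^q$ as $t\downarrow0$.*

(ii) *There are $C_1,C_2>0$ such that each $v\in K$ with $\delta(v)$ small admits $w\in K$ with*
$$e(w)\le C_1\delta(v)^q,\qquad\|w-v\|\le C_2e(v)^{2/q}.$$

*Proof.* For (i), take $h\in W_{d-1}\setminus W_d$, apply Lemma 2.4 to $th$ with $r=0$, and use (2.4) and Lemma 2.3. This also proves that $q$ is least.

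For (ii), let $h$ be the projection of $v-\bar v$ onto $W_{d-1}$, and let $r=\|v-\bar v-h\|$. Lemma 2.3 gives $r\lesssim e(v)^{2/q}$. Also $r\le\delta(v)$, because $S-\bar v\subseteq W_{d-1}$. Hence $\|h_c\|\le2\delta(v)$ on $J$. Apply Lemma 2.4 with $t=2\delta(v)$, and note that $t^2\lesssim e(v)^{2/q}$. ■

### 2.2 The exact rate of the inner loop

A lower bound on the rate needs a trajectory that stays in the flat part of $\Psi$ forever. Proposition 2.5(ii) provides one.

**Proposition 2.6 (a trap for the inner loop)** *If $d=0$, then $\mathbf G(v_j)$ converges to zero linearly. If $d\ge1$, then*
$$\delta(v_j)\lesssim(j+1)^{-1/(q-2)},\qquad e(v_j)\lesssim(j+1)^{-q/(q-2)}.$$
*For suitable $\Lambda,\delta_*>0$, the reverse estimates hold whenever $v_0$ belongs to the nonempty, relatively open set*
$$\mathcal T=\{v\in K:\ e(v)<\Lambda\delta(v)^q,\ \delta(v)<\delta_*\}.$$

*Proof.* By (1.5) and Lemma 2.3,
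$$\delta(v_j)^2-\delta(v_{j+1})^2\gtrsim\delta(v_{j+1})^q.$$
For $q=2$ this gives linear convergence of $\delta$, and then of $e$ and $\mathbf G$ by (1.5) and (1.3). For $q>2$ it shows that $\delta(v_j)^{2-q}$ grows by at least a constant per step. The bound on $e$ then follows from $je(v_{2j})\le\frac\tau2\delta(v_j)^2$.

Choose $\Lambda\ge2^{q+1}C_1$ so large that $e(w(t))<\Lambda\delta(w(t))^q$ for small $t$. Then $\mathcal T$ is nonempty for every $\delta_*>0$.

Suppose that $v_a\in\mathcal T$. Write $\Delta=\delta(v_a)$ and take $w$ from Proposition 2.5(ii). If $\delta_*$ is small enough, then $\|w-v_a\|\le C_2\Lambda^{2/q}\Delta^2<\Delta/8$, and there is an integer $l\ge1$ with
$$\frac{\Delta^2}{64}\le\frac{2l}\tau C_1\Delta^q\le\frac{\Delta^2}{32}.$$
We obtain
$$\|v_{a+l}-w\|^2+\frac{2l}\tau e(v_{a+l})\underset{(1)}\le\|v_a-w\|^2+\frac{2l}\tau e(w)<\frac{4l}\tau C_1\Delta^q\le\frac{\Delta^2}{16}.$$
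At (1) we summed (1.4) and used that $e(v_j)$ is nonincreasing. Thus $\delta(v_{a+l})\ge\Delta/2$ and
$$e(v_{a+l})<2C_1\Delta^q\le\Lambda\delta(v_{a+l})^q.$$
So $v_{a+l}\in\mathcal T$.

Starting from $a_0=0$, we get times $a_0<a_1<\cdots$ with
$$a_{i+1}-a_i\gtrsim\delta(v_{a_i})^{2-q},\qquad\delta(v_{a_{i+1}})\ge\delta(v_{a_i})/2.$$
For $a_{i+1}\le j\le a_{i+2}$ this gives $\delta(v_j)\ge\delta(v_{a_i})/4\gtrsim j^{-1/(q-2)}$. For $j\le a_1$ we have $\delta(v_j)\ge\delta(v_0)/2>0$. The lower bound on $e$ follows from Lemma 2.3. ■

The outer loop only supplies inputs near $y^*$. The next lemma shows that this discrepancy enters the lower bound through its square.

**Lemma 2.7 (nearby inputs)** *Let $d\ge1$ and $v_0\in\mathcal T$. Let $(v'_j)$ be the inner loop at another input $y'$, started from $v_0$, and put $\eta=\|y'-y\|$. Then, uniformly in $y'$,*
$$(j+1)^{-q/(q-2)}\lesssim e_y(v'_j)+\eta^2\lesssim\mathbf G_{y'}(v'_j)+\eta^2.$$

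*Proof.* Let $h_j=v'_j-v_j$ and $\zeta=y'-y-\lambda A^\top h_j$. Then
$$\begin{aligned}\|h_{j+1}\|^2&\underset{(1)}\le\|h_j+\tau^{-1}A\zeta\|^2\\&\underset{(2)}\le\|h_j\|^2+\frac{2\langle\lambda A^\top h_j,\zeta\rangle+\|\zeta\|^2}{\tau\lambda}=\|h_j\|^2+\frac{\eta^2-\|\lambda A^\top h_j\|^2}{\tau\lambda}.\end{aligned}$$
At (1) we used that $\Pi_K$ is nonexpansive, and at (2) that $\tau\ge\lambda\|A\|^2$. Hence $\|h_j\|^2\le j\eta^2/(\tau\lambda)$.

If $\|h_j\|\le\delta_y(v_j)/2$, then $e_y(v'_j)\gtrsim\delta_y(v_j)^q$. Otherwise $\eta^2\gtrsim\delta_y(v_j)^2/(j+1)$. In both cases Proposition 2.6 gives the first estimate.

For the second, (1.2) shows that every $v\in K$ satisfies
$$\mathbf G_{y'}(v)\ge\Psi_{y'}(v)-\Psi_{y'}(\bar v)\ge e_y(v)-\eta\sqrt{2e_y(v)/\lambda}\ge\tfrac12e_y(v)-\eta^2/\lambda.\qquad■$$

## 3 The depth selected by the outer loop

We now take $y=y^*$, so that $\bar z=x^*$ and
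$$S=\{v\in K:A^\top v=H^\top(b-Hx^*)\}.$$
In particular, $d(y^*)$ does not depend on $\lambda$.

### 3.1 Nullity bounds the depth for almost all data

**Fact 3.1 (generic nondegeneracy [6])** *Let $\psi$ be a proper, closed, convex function on a Euclidean space. For almost every $b$, any minimizer $r$ of $\psi-\langle b,\cdot\rangle$ satisfies $b\in\operatorname{ri}\partial\psi(r)$.*

**Theorem 3.2 (nullity bound)** *Let Assumption 1.1 hold, and let $H$ be any matrix with $n$ columns. For almost every $b$ and every minimizer $x^*$ of $F$,*
$$d(y^*)\le\dim\ker H.$$

*Proof.* Define
$$Q=\{\pi:H^\top\pi\in A^\top K\},\qquad K_0=\{v\in K:v_c=\bar v_c\ \forall c\in J_0\}.$$
The linear function $\langle Hx^*,\cdot\rangle$ is at most $g(x^*)$ on $Q$. Equality holds exactly on
$$E=\{\pi:H^\top\pi\in A^\top K_0\},$$
and $E$ contains $\pi^*=b-Hx^*$. Let $\psi$ be the support function of $Q$ plus $\frac12\|\cdot\|^2$. Then $\partial\psi(Hx^*)=Hx^*+E$ contains $b$. By Fact 3.1, outside a null set of data we have $\pi^*\in\operatorname{ri}E$. Fix such a $b$.

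We claim that
$$v\in K_0,\quad A^\top v\in\operatorname{rng}H^\top\quad\implies\quad v_c=\bar v_c\ \ \forall c\in J.\tag{3.1}$$
Indeed, write $A^\top v=H^\top\pi$ with $\pi\in E$. There are $\theta\in(0,1)$ and $\pi'\in E$ with $\pi^*=\theta\pi+(1-\theta)\pi'$. Choose $v'\in K_0$ with $A^\top v'=H^\top\pi'$. Then $\theta v+(1-\theta)v'$ belongs to $S$, so its block $c\in J$ equals $\bar v_c$. Since $\bar v_c$ is an extreme point of the unit ball, (3.1) follows.

Next we construct sets $I_s\subseteq J_s$, starting from $I_0=J_0$. Suppose that $I_s\ne J$. The system
$$A^\top h\perp\ker H,\qquad h_c=0\ \ (c\in I_s),\qquad\sigma_c(h)>0\ \ (c\in J\setminus I_s)$$
has no solution, since otherwise $\bar v+th$ would contradict (3.1) for small $t>0$. By Gordan's alternative there are $u_s\in\ker H$ and numbers $\beta_c\ge0$, not all zero, such that
$$(Au_s)_c=\beta_c\bar v_c\ \ (c\in J\setminus I_s),\qquad(Au_s)_c=0\ \ (c\notin J).$$
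Put $I_{s+1}=I_s\cup\{c:\beta_c>0\}$. For $h\in W_s$,
$$0=\langle u_s,A^\top h\rangle=-\sum_{c\in J\setminus I_s}\beta_c\sigma_c(h),$$
and therefore $I_{s+1}\subseteq J_{s+1}$.

The support of $Au_s$ lies in $I_{s+1}$ but not in $I_s$. So $u_0,u_1,\dots$ are linearly independent vectors of $\ker H$. The construction must reach $I_s=J$ for some $s\le\dim\ker H$. Then $J_s=J$, and $d\le s$. ■

### 3.2 Inpainting attains the bound

**Theorem 3.3 (each missing pixel doubles the exponent)** *Consider Example 1.2 and let $1\le\nu\le M-2$. Let $H$ delete the pixels $(2,0),\dots,(\nu+1,0)$ and keep all others. There is a nonempty open set of data $b$ on which:*

(i) *$F$ has a unique minimizer $x^*$, and $F(x)-F(x^*)\gtrsim\|x-x^*\|^2$ on bounded sets;*

(ii) *$d(y^*)=\nu=\dim\ker H$.*

*Proof.* Call a pixel *left* if $i\le\nu+1$, and *right* otherwise. Let $x^\circ$ be $0$ on the left and $1$ on the right. Define
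$$J'=\{(\nu+1,j):0\le j\le N\}\cup\{(i,0):1\le i\le\nu\}.$$
Let $v^\circ$ have first component $1$ on $J'$ and all other entries zero. By (1.1), $A^\top v^\circ$ vanishes at the deleted pixels. Set $b^\circ=H(x^\circ+A^\top v^\circ)$.

Regard each row of $A$ as an edge of the grid. The edges in blocks outside $J'$ connect all observed left pixels, and they connect all right pixels. On a connected graph, every function with sum zero is the divergence of a flow.

For $b$ near $b^\circ$, split $b-b^\circ$ into its means on these two sets of pixels and a remainder. Add the two means to $x^\circ$ on the whole left and right regions, and call the result $x^*$. The remainder, extended by zero, equals $A^\top h$ for some $h$ that vanishes on $J'$ and depends linearly on $b-b^\circ$. Put $\bar v=v^\circ+h$. If $b$ is close to $b^\circ$, then
$$A^\top\bar v=H^\top(b-Hx^*),\qquad\langle Ax^*,\bar v\rangle=g(x^*),\qquad\|\bar v_c\|\le\tfrac12\ \ \forall c\notin J'.$$

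To see (i), note that these relations give
$$F(x)-F(x^*)=\tfrac12\|H(x-x^*)\|^2+\sum_c\big(\|(Ax)_c\|-\langle(Ax)_c,\bar v_c\rangle\big),$$
with all terms nonnegative. The first term controls the observed pixels. At a deleted pixel $c=(i,0)$ we have $\bar v_c=(1,0)$, so on bounded sets its summand is at least a constant times $(x_{i,1}-x_{i,0})^2$. Since $(i,1)$ is observed and $x^*_{i,1}=x^*_{i,0}$, this proves (i).

To see (ii), use Remark 2.2. We have $J_0=\{(\nu+1,j):0\le j\le N\}$, and we claim that
$$J_s=J_0\cup\{(i,0):\nu-s<i\le\nu\}\qquad(0\le s\le\nu).$$
Assume this for some $s<\nu$, and put $i=\nu-s$. By (1.1), every $h\in W_s$ satisfies
$$h^1_{i,0}=h^1_{i+1,0}+h^2_{i+1,0}=0.$$
Hence $(i,0)\in J_{s+1}$. Now consider the circulation around the rectangle $[0,i]\times[0,1]$ whose nonzero entries are
$$h^1_{l,0}=-1,\quad h^1_{l,1}=1\quad(0\le l<i),\qquad h^2_{0,0}=1,\qquad h^2_{i,0}=-1.$$
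It belongs to $W_s$ and has $\sigma_{(l,0)}(h)=1$ for $1\le l<i$. So no other block enters $J_{s+1}$, which proves the claim. It also has $h_{i,0}\ne0$, so $W_{s+1}\ne W_s$. Finally $J_\nu=J'$, and therefore $d=\nu$. ■

## 4 The largest depth of total variation

In this section the input $y$ is arbitrary. Each strict step of the recursion uses up a disc, so $d\le MN$. The geometry of the grid forces a further loss, which we determine exactly.

**Theorem 4.1 (all depths on a grid)** *In Example 1.2, the depths of the inputs $y\in\mathbb R^n$ are exactly the integers*
$$0\le d\le D:=MN-\lfloor\min(M,N)/2\rfloor.$$

By transposition we may assume $M\ge N$. Both halves of the proof use stream functions. Label the square *cells* of the grid by $(i,j)$ with $0\le i<M$ and $0\le j<N$, and let every other label denote the exterior face $o$. The face boundaries of a connected plane graph span its circulations. So $A^\top h=0$ holds exactly when
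$$h^1_{ij}=\varphi_{ij}-\varphi_{i,j-1},\qquad h^2_{ij}=\varphi_{i-1,j}-\varphi_{ij}\tag{4.1}$$
for a function $\varphi$ on the faces with $\varphi(o)=0$. For a block $c=(i,j)$ put
$$T_c=\{(i,j),\,(i-1,j),\,(i,j-1)\}.$$
Then $h_c=0$ if and only if $\varphi$ is constant on $T_c$. If $c$ is scalar, then $o\in T_c$.

### 4.1 A chain through the whole image

**Lemma 4.2 (attainment)** *Every integer in $[0,D]$ is the depth of some input.*

*Proof.* Order the cells row by row, with $i$ increasing when $j$ is even and decreasing when $j$ is odd. Call the first cell $(M-1,j)$ of an odd row a *turning cell*. List the other cells in this order as $\xi_1,\dots,\xi_D$.

We attach a disc $c_s$ and a unit vector $\bar v_{c_s}$ to each $\xi_s$.

- In an even row, for $\xi_s=(i,j)$, take $c_s=(i,j)$ and $\bar v_{c_s}=\pm(1,1)/\sqrt2$. Then $\sigma_{c_s}$ is a multiple of $\varphi_{i-1,j}-\varphi_{i,j-1}$.
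- In an odd row, for $\xi_s=(i-1,j)$, take $c_s=(i,j)$ and $\bar v_{c_s}=\pm(1,0)$. Then $\sigma_{c_s}$ is a multiple of $\varphi_{ij}-\varphi_{i,j-1}$.

In both cases $\xi_s$ is the last cell of $T_{c_s}$, and $\sigma_{c_s}$ does not involve it. The form $\sigma_{c_1}$ vanishes on all circulations. For $s\ge2$, choose the sign so that $\sigma_{c_s}$ is a positive multiple of
$$\varphi(\xi_{s-1})-\varphi(\xi'_s).$$
If $c_s$ is the first disc of an odd row, then $\xi'_s$ is the turning cell of that row. Otherwise $\xi'_s$ is $o$ or a cell that precedes $\xi_{s-1}$.

When $c_s$ is the first disc of an odd row $j$, give it a *companion*. This is the scalar block $(M,j)$, with $\bar v_{M,j}=-1$, so that $\sigma_{(M,j)}=\varphi(\xi'_s)$. Set all other blocks of $\bar v$ to zero, and take $y=\lambda A^\top\bar v$. Then $\bar z=0$ and $J_0=\emptyset$.

We show by induction that $J_s$ consists of $c_1,\dots,c_s$ and their companions. Assume this for some $s<D$. On $W_s$, the function $\varphi$ then vanishes at all cells up to $\xi_s$. If $c_{s+1}$ has no companion, this gives $\sigma_{c_{s+1}}=0$. If it has one, the two nonnegative forms sum to $\varphi(\xi_s)=0$, so both vanish.

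To see that nothing else enters $J_{s+1}$, define
$$\varphi(\xi_l)=\max(l-s,0),$$
and give each turning cell half the value of the preceding cell. The resulting $h$ lies in $W_s$. It makes the forms of all $c_l$ with $l\ge s+2$, and of their companions, strictly positive. This completes the induction.

The same $h$ has $h_{c_{s+1}}\ne0$, so $W_{s+1}\ne W_s$ for $s<D$. By Remark 2.2 the depth is $D$. Keeping only $c_1,\dots,c_d$ and their companions gives depth $d$. ■

### 4.2 No chain is longer

The idea is that a chain must cross an antidiagonal many times, and each return costs it one step.

**Lemma 4.3 (upper bound)** *Every input has depth at most $D$.*

*Proof.* Let $\mathcal P_s$ be the finest partition of the faces in which each $T_c$ with $c\in J_s$ lies inside one class. The stream functions of $W_s$ are constant on these classes. Call a disc $c$ *closed* at time $s$ if $T_c$ lies inside one class, and *open* otherwise.

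For each $s<d$ there is a block $c\in J_{s+1}$ such that $h_c\ne0$ for some $h\in W_s$. Call it a *witness* of the step $s\to s+1$. It is a disc, because a scalar block has $\sigma_c(h)=\pm h_c$. It is open at time $s$ and closed at time $s+1$.

Let $\Omega$ be the set of cells with $i+j\le N-1$. Its *rim* consists of the $N$ cells with $i+j=N-1$. Call a disc *lower* if its label is in $\Omega$, and *upper* otherwise. For a lower disc, $T_c$ is contained in $\Omega\cup\{o\}$ and has at most one rim cell. Each rim cell belongs to $T_c$ for exactly one lower disc.

Call a step *upper* if it closes an upper disc, and *lower* otherwise. There are at most $MN-|\Omega|$ upper steps. It remains to prove that the number $n_{\rm low}$ of lower steps is at most $|\Omega|-\lfloor N/2\rfloor$.

**A potential.** Restrict $\mathcal P_s$ to $\Omega\cup\{o\}$. Call a class of the restriction *lone* if it consists of a single rim cell. Define
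$$r_s=|\Omega|+1-\#\{\text{classes}\},\qquad a_s=N-\#\{\text{lone classes}\}.$$

Call a lower disc $c\in J$ *ready* at time $s$ if it is open and $\sigma_c$ vanishes for all $\varphi$ that are constant on the classes of $\mathcal P_s$. This depends only on the partition induced on $T_c$. A ready disc belongs to $J_{s+1}$, so it closes in the next step. Consequently:

$(*)$ If $c$ is ready at time $s+1$, then the step $s\to s+1$ merged two faces of $T_c$ and left $c$ open.

Let $\chi_s=1$ if some disc is ready at time $s$, and $\chi_s=0$ otherwise. For one step, let $a$, $r$ and $\chi$ be the increments of $a_s$, $r_s$ and $\chi_s$. We claim that
$$a+\chi\le\begin{cases}2r&\text{in an upper step},\\2r-2&\text{in a lower step}.\end{cases}\tag{4.2}$$
A new restricted class formed from $l\ge2$ old ones contributes $l-1$ to $r$. Its contribution to $a$ is the number of lone classes among them.

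**Upper steps.** Since $l\le2(l-1)$, we have $a\le2r$. If $\chi_{s+1}=1$, then by $(*)$ one of the merged classes is not lone, so $a\le2r-1$. This proves (4.2).

**Lower steps.** Each newly formed class of $\mathcal P_{s+1}$ contains some $T_c$, with $c\in J_{s+1}$, that was not inside an old class. This block is a lower disc or a scalar block. So the class contains $o$ or a cell of $\Omega$ off the rim. Every new restricted class therefore includes an old class that is not lone, which gives $a\le r$.

The witness $c$ is a lower disc, so $r\ge1$. Suppose first that $T_c$ meets three old classes. At least two of them are not lone. Thus $r\ge2$ and $a\le r-1$, and we get $a+\chi\le r\le2r-2$.

Suppose next that $T_c$ meets two old classes. For $\varphi$ constant on classes, both $h_c$ and $\sigma_c$ are fixed multiples of the difference between the two values. On $W_s$ this difference is not identically zero, while $\sigma_c$ is. So $c$ is ready at time $s$, and $\chi\le0$. This proves (4.2) unless $a=r=1$.

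In that last case the only merger joins a lone cell $\xi$ to another class. This merger closes $c$, so $c$ is the unique lower disc with $\xi\in T_c$. By $(*)$, no disc is ready at time $s+1$. Hence $\chi=-1$, and (4.2) holds again.

**Summation.** Initially $a_0+\chi_0\le2r_0+1$. Summing (4.2) gives
$$a_d\le1+2r_d-2n_{\rm low}.$$
The $N-a_d$ lone classes are distinct from the class of $o$, so $r_d\le|\Omega|-N+a_d$. Therefore
$$2n_{\rm low}\le1+2|\Omega|-2N+a_d\le2|\Omega|-(N-1).$$
Since $n_{\rm low}$ is an integer, $n_{\rm low}\le|\Omega|-\lfloor N/2\rfloor$. ■

Lemmas 4.2 and 4.3 together prove Theorem 4.1.

## 5 Total complexity for noisy data

We return to the two loops of Definition 1.6. To use Lemma 2.7, we need $\|y_k-y^*\|^2$ to be as small as the tolerance. The energy in the next proof is a standard one for extrapolated methods; see [17].

**Lemma 5.1 (the inputs approach their limit)** *Suppose that $F$ has a unique minimizer $x^*$ and that $F(x)-F(x^*)\gtrsim\|x-x^*\|^2$ on bounded sets. For any choice of inner starting points,*
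$$\|x_k-x^*\|^2+\|x_k-\tilde x_k\|^2+\|y_k-y^*\|^2\lesssim\epsilon_k.$$

*Proof.* Put $L=B+\rho$, $\kappa=(B-\|H\|^2)/2>0$ and $R_k=\|x_k-\tilde x_k\|$. The inexact proximal gradient inequality [13, Theorem 2.21], with smoothness constant $\|H\|^2$, and the stopping test give, for all $z$,
$$F(x_k)+\tfrac L2\|z-x_k\|^2+\kappa R_k^2\le F(z)+\tfrac L2\|z-\tilde x_k\|^2+\epsilon_k.\tag{5.1}$$
Define
$$P_k=F(x_k)-F(x^*)+\tfrac L2\|x_k-x_{k-1}\|^2.$$
The extrapolation coefficient lies in $[0,1]$, so $z=x_{k-1}$ gives
$$P_k+\kappa R_k^2\le P_{k-1}+\epsilon_k.\tag{5.2}$$
Thus $F(x_k)$ is bounded. Since $F$ is convex with a unique minimizer, $(x_k)$ is bounded too.

Taking $z=x^*$ in (5.1) gives
$$F(x_k)-F(x^*)\le LR_k\|x_k-x^*\|+\tfrac L2R_k^2+\epsilon_k.$$
By quadratic growth and Young's inequality,
$$\|x_k-x^*\|^2\lesssim F(x_k)-F(x^*)\lesssim R_k^2+\epsilon_k.$$
Hence $P_k\lesssim R_k^2+R_{k-1}^2+\epsilon_{k-1}$. Combining this with two steps of (5.2), we obtain $P_k\le\theta P_{k-2}+C\epsilon_{k-1}$ for some $\theta\in(0,1)$. As $\epsilon_k\asymp k^{-2-p}$, it follows that $P_k\lesssim\epsilon_k$. The remaining bounds follow from
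$$\|y_k-y^*\|\le\|\tilde x_k-x^*\|\le2\|x_{k-1}-x^*\|+\|x_{k-2}-x^*\|.\tag{5.3}$$
■

For the next two theorems, define the quadratic growth constant
$$\gamma(y)=\max\{\gamma\in[0,1]:e_y\ge\gamma\delta_y^2\text{ on }K\}.$$

**Theorem 5.2 (injective forward operator)** *Let Assumption 1.1 hold and let $H$ be injective. For almost every $b$, and for any choice of inner starting points, $j_k\lesssim\log(k+1)$. The first $T\ge2$ outer steps therefore take $\mathcal O(T\log T)$ inner steps.*

*Proof.* Apply Theorem 3.2 to the operator $\lambda^{-1/2}I$ and the data $\lambda^{-1/2}y$, for which $y^*=y$. It shows that $\gamma(y)>0$ almost everywhere. The function $\gamma$ is semialgebraic, so it is continuous outside a null set. Hence, outside a null set $\mathcal N$, it is locally bounded away from zero.

Write $P=\operatorname{prox}_{\lambda g}$. Optimality gives $H^\top b=\Theta(y^*)$, where
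$$\Theta=H^\top HP+\lambda^{-1}(I-P).$$
This map is Lipschitz, so $\Theta(\mathcal N)$ is null. Since $H^\top$ is surjective, $y^*\notin\mathcal N$ for almost every $b$.

For such $b$, Lemma 5.1 applies by strong convexity, and $\gamma(y_k)$ is bounded away from zero for large $k$. By (1.5) and (1.3), these inner loops reduce the gap at a common linear rate. Thus $j_k\lesssim\log(1/\epsilon_k)$ for large $k$. ■

**Theorem 5.3 (missing pixels)** *Consider the inpainting problem of Theorem 3.3, and fix the parameters of both loops. There are nonempty open sets $\mathcal U$ of data and $\mathcal V\subseteq K$ such that the following hold for every $b\in\mathcal U$ and every $x_0$.*

(i) *For any choice of inner starting points, $\gamma(y_k)\to0$.*

(ii) *If all inner loops start from the same $v_0\in\mathcal V$, then for all large $k$,*
$$j_k\gtrsim\epsilon_k^{-(1-2^{-\nu})}\asymp k^{(2+p)(1-2^{-\nu})}.$$

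(iii) *If in addition $\nu\ge2$, then for all large $k$,*
$$\max_{k-2\le i\le k}\big(F(x_i)-\min F\big)\gtrsim j_k^{-1/(1-2^{-\nu})}.$$

*Proof.* Take $b$ near the point $b^\circ$ of Theorem 3.3, so that $q=2^{\nu+1}$ at $y^*$.

We first choose the open sets. The sets $J_s$, the cones $W_s$ and the vectors $\bar v_c$ for $c\in J$ do not depend on $b$. We may take $\mu=1/2$, and the nonzero norms $\|(Ax^*)_c\|$ stay near $1$. So the constants in Lemmas 2.3 and 2.4, and hence $\Lambda$ and $\delta_*$, can be chosen independently of $b$.

For $(b,v)$ near $(b^\circ,v^\circ)$, (2.4) gives $\delta_{y^*}(v)=\operatorname{dist}(v-\bar v|W_d)$. This and $e_{y^*}(v)$ are continuous in $(b,v)$. The condition $v\in\mathcal T$ is therefore relatively open in such pairs, and it holds at $(b^\circ,w(t))$ for small $t$. Since $K$ is the closure of its interior, the condition holds on a product $\mathcal U\times\mathcal V$ of nonempty open sets.

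To see (i), note that $y_k\to y^*$ by Lemma 5.1. Suppose that $\gamma(y_k)\ge\gamma_0>0$ along a subsequence. For fixed $v\in K$, all cluster points of $\Pi_{S_{y_k}}v$ lie in $S_{y^*}$. Passing to the limit gives $e_{y^*}(v)\ge\gamma_0\delta_{y^*}(v)^2$, contrary to Proposition 2.5.

To see (ii), let $v$ be the last iterate of the $k$-th inner loop. Then
$$(j_k+1)^{-q/(q-2)}\underset{(1)}\lesssim\mathbf G_{y_k}(v)+\|y_k-y^*\|^2\underset{(2)}\lesssim\epsilon_k.$$
At (1) we used Lemma 2.7. At (2) we used the stopping test and Lemma 5.1. It remains to note that $(q-2)/q=1-2^{-\nu}$.

To see (iii), put $u=Ax^*$. By (1.6) there is $u'\in N_K(v)$ with
$$\|u'-u\|\lesssim\|x_k-x^*\|+1/j_k.$$
For $c\in J_0$ we have
$$\|u_c\|-\langle u_c,v_c\rangle\le\frac{2\|u'_c-u_c\|^2}{\|u_c\|}.$$
This is clear if $u'_c=0$. Otherwise $v_c=u'_c/\|u'_c\|$, the left side equals $\frac12\|u_c\|\|v_c-\bar v_c\|^2$, and $\|v_c-\bar v_c\|\le2\|u'_c-u_c\|/\|u_c\|$.

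Also $\lambda A^\top(v-\bar v)=(y_k-y^*)-(x_k-x^*)$. Lemma 2.7 and (1.2) now give
$$j_k^{-q/(q-2)}\lesssim\|x_k-x^*\|^2+\|y_k-y^*\|^2+j_k^{-2}.$$
Since $q\ge8$ and $j_k\to\infty$, the last term can be absorbed on the left. Then (5.3) and Theorem 3.3(i) prove (iii). ■

**Remark 5.4** By (1.6), every instance satisfies $j_k\lesssim k^{2+p}$ with no error bound at all. The exponent in Theorem 5.3(ii) is within a factor $1-2^{-\nu}$ of this one. Part (iii) gives the same conclusion in terms of accuracy: late in the run, three consecutive $\varepsilon$-optimal iterates require at least a constant times $\varepsilon^{-(1-2^{-\nu})}$ inner steps. For two missing pixels this is $\varepsilon^{-3/4}$, compared with $\varepsilon^{-1/2}\log(1/\varepsilon)$ in the polyhedral case [13].

**Remark 5.5** Parts (ii) and (iii) of Theorem 5.3 concern an open set of cold starts. We have not proved them for the particular start $v_0=0$, or for warm starts. Part (i) holds for every starting rule.
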